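# Exact Minimax Rates for Federated Optimization under Interpolation: The Value of Repeated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth convex learning under interpolation with $m$ workers, $N$ communication rounds, and $K$ gradient queries per worker and round. The objective is $L$-smooth, the sample losses are $H_s$-smooth, and a common minimizer lies within distance $R$ of the initial point. Novoselov, Dorn, Dvinskikh and Gasnikov found the minimax rate with $S$ reusable samples up to a factor $\log(eKN)\log^2(em)$. We remove both logarithms. Up to universal constants, the rate is
$$
R^2\min\Big\{L,\ \frac{\min\{L,H_s/K\}}{N^2}+\frac{H_s}{\min\{S,mKN\}}\Big\}
$$
for every $m$, and two queries per sample attain it. We also remove the logarithm from their weak growth bound for general convex objectives.

These results follow from bounds in which the weak growth constant $H_w$ may be smaller than $H_s$. When $H_s\ge NH_w$, fresh sample gradients are no more useful than an arbitrary weak growth oracle. With unlimited reuse and $m\ge N$, however, $H_s/K$ improves to $\sqrt{H_wH_s}/K$ up to one logarithm, and this is optimal. On such classes, reuse beats fresh access by a factor as large as $\sqrt N/\log N$. All lower bounds cover arbitrary randomized algorithms.

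## 1 Introduction

A model with enough parameters can fit all of its training examples at once. Stochastic gradients then become less noisy as the loss decreases, which speeds up SGD and its accelerated and minibatch variants [4, 5, 6]. In distributed training, one would like to turn this advantage into fewer synchronizations.

The question is formalized by intermittent communication [2, 3], where $m$ workers each make $K$ queries in each of $N$ rounds. Novoselov, Dorn, Dvinskikh and Gasnikov [1] studied it under interpolation for three oracles:

- an unbiased oracle that satisfies only a *weak growth* bound on its second moment;
- *fresh sample gradients* of smooth convex losses;
- *sample reuse*, in which stored losses can be differentiated repeatedly.

For general convex objectives, their bounds match within a factor $\log^2(em)$ for the first oracle and within $J\log^2(em)$ for the third, where $J=\log(eKN)$. For the second oracle they leave a polynomial gap, and they ask whether fresh access is weaker than reuse.

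Their lower bounds release information through rare events. Among many workers, some observe unusually many of these events, so the bounds deteriorate as $m$ grows. We instead hide information in high-dimensional Gaussian noise, which leaves no worker lucky.

We also distinguish two constants that coincide in [1]: the sample smoothness $H_s$ and the weak growth constant $H_w\le H_s$. The setting of [1] is the case $H_w=H_s$. All our rates have the form
$$
\mathcal R(\Lambda,S)=R^2\min\Big\{L,\ \frac{\Lambda}{N^2}+\frac{H_w}{\min\{S,mKN\}}\Big\}.
$$
The effective smoothness $\Lambda$ is one of
$$
\Lambda_{\rm wg}=\min\Big\{L,\frac{NH_w}{K}\Big\},\qquad
\Lambda_r=\min\Big\{\Lambda_{\rm wg},\ \frac{\max\{H_s/r,\sqrt{H_wH_s}\}}{K}\Big\},
$$
where $r\in\{1,2,\dots,\infty\}$ is the number of queries allowed per sample.

### 1.1 Contributions

- *Weak growth* (Section 3). The best of the three baselines of [1] is optimal within a universal constant for every $m$. The hard oracle returns gradients of smooth convex interpolating losses.
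- *Fresh sample gradients* (Section 4). We prove a lower bound without logarithms. It gives the exact rate whenever $H_s\ge\min\{KL,NH_w\}$.
- *Sample reuse* (Section 5). We determine the exact rate in the setting of [1] and attain it with two queries per sample. For $H_w<H_s$, we show how the rate improves with $r$ and obtain a polynomial separation from fresh access.

The polynomial gap for fresh samples at $H_w=H_s$ remains open. Our separation concerns subclasses with $H_w<H_s$.

**Table 1.** Rates for general convex objectives. A gap is the ratio of the upper bound to the lower bound.

| Oracle | Range | $\Lambda$ | Gap in [1] | Gap here |
|---|---|---|---|---|
| Weak growth | all | $\Lambda_{\rm wg}$ | $\log^2(em)$ | constant |
| Fresh samples | $H_s\ge\min\{KL,NH_w\}$ | $\Lambda_{\rm wg}$ | $\log^2(em)$, for $H_w=H_s$ | constant |
| Reuse, $r\ge2$ | $H_w=H_s$ | $\min\{L,H_s/K\}$ | $J\log^2(em)$, for $r=\infty$ | constant |
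| Reuse, $r=2$ | all | $\Lambda_2$ | not treated | constant |
| Reuse, $2<r<\infty$ | $m\ge N$ | $\Lambda_r$ | not treated | $J^2$ |
| Reuse, $r=\infty$ | $m\ge N$ | $\Lambda_\infty$ | not treated for $H_w<H_s$ | $J$ |

### 1.2 Related work

**Intermittent communication.** The closest work is [1], whose model, statistical lower bound and baseline guarantees we use. Woodworth et al. [2] found the bounded-variance rate up to $\log^2m$ and conjectured that this factor is unnecessary. Theorem 3.1 is the analogous statement under weak growth. Related logarithms appear for variational inequalities [7]. Dahan et al. [8] use repeated gradients of a sample to reduce communication under bounded variance.

**Variance reduction and envelopes.** Our algorithm combines the SVRG estimator [9] with the momentum of Katyusha and MiG [10, 11]. Distributed versions of such methods appear in [12, 13], and sampled anchor gradients appear in [14]. We control the anchor error by the nonexpansiveness of gradient steps, as in stability analysis [15]. Averages of Moreau envelopes of individual losses were used under interpolation in [16, 17], while [1] uses envelopes of batches.

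**Lower bounds.** We start from Nemirovski's chain [18]. Smoothed versions of it are studied in [19], and Bubeck et al. [20] use a norm-like wall to restrict exploration. Our construction adds noise that accumulates along the chain and places a second, sample-specific chain inside each link.

## 2 Setting

We assume $0<L\le H_w\le H_s$. The letters $c$ and $C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants.

**Intermittent communication.** We use the class $\mathrm{IC}(m,K,N)$ of [1, Definition 2.1]. Each worker makes at most $K$ queries per round. A query may depend measurably on the problem parameters, a random seed, the messages of earlier rounds, and the worker's own replies in the current round. Messages, computation, and the locations of queries and of the output $\widehat x$ are unrestricted.

**Oracle assumptions.**

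**Assumption 1 (Weak growth).** The function $F:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with $\min F=F(x^*)=0$ and $\|x_0-x^*\|\le R$. Each query at $x$ independently returns an unbiased estimate $g$ of $\nabla F(x)$ with $\mathbb E\|g\|^2\le2H_wF(x)$.

**Assumption 2 (Interpolating losses).** The losses $f_\xi\ge0$ are measurable, convex and $H_s$-smooth. They vanish at a common point $x^*$ with $\|x_0-x^*\|\le R$. Their mean $F$ is $L$-smooth, and
$$
\mathbb E\|\nabla f_\xi(x)\|^2\le2H_wF(x)\qquad\text{for all }x. \tag{2.1}
$$

For $H_w=H_s$, condition (2.1) holds automatically [1, Lemma 4.1], so this is exactly the class of [1].

**Assumption 3 (Pool access).** There are $S\in\{1,2,\dots,\infty\}$ independent samples $\xi_i$. A query $(i,x)$ returns $\nabla f_{\xi_i}(x)$, or a failure symbol if $i>S$. An algorithm is *$r$-limited* if it uses each label $i$ at most $r$ times, whatever replies it receives.

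**Minimax risk.** Let $\mathfrak M_d^{\rm wg}$ be the minimax value of $\mathbb EF(\widehat x)$ under Assumption 1. Let $\mathfrak M_d^{\rm sg}$ be the corresponding value under Assumption 2 when every query draws a fresh sample. Let $\mathfrak M_d^{[r]}(S)$ be the value for $r$-limited algorithms under Assumptions 2 and 3.

The reuse model of [1] is $r=\infty$. Giving every query its own label shows that $\mathfrak M_d^{\rm sg}\ge\mathfrak M_d^{[1]}(\infty)$.

All upper bounds hold in every dimension. The lower bounds hold for
$$
d\ge d_0=CN^8K^2\,\frac{H_s}{H_w}\,\log^2\frac{2mKNH_s}{H_w}.
$$

## 3 Weak growth: the exact rate

**Theorem 3.1.** *For $d\ge d_0$, with $d_0$ evaluated at $H_s=NH_w$,*
$$
\mathfrak M_d^{\rm wg}\asymp R^2\min\Big\{L,\ \frac{H_w}{KN},\ \frac L{N^2}+\frac{H_w}{mKN}\Big\}.
$$

The upper bound is due to [1]. It selects among returning $x_0$, serial SGD, and accelerated minibatch SGD. The new part is the lower bound, which is constructed in Appendix A. The proofs of all main results are completed in Appendix D.

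**The lower bound.** Each link of our chain occupies its own hidden subspace. To pass the link, a query must have constant correlation, within that subspace, with a hidden vector of norm about one. Replies contain this vector only together with Gaussian noise of squared norm about $64K$. In high dimension, no worker reaches the required correlation in $K$ queries. The whole system therefore passes at most one link per round.

## 4 Fresh sample gradients: when the structure does not help

**Theorem 4.1.** *For $d\ge d_0$,*
$$
c\,\mathcal R(\Lambda_1,\infty)\le\mathfrak M_d^{\rm sg}\le C\,\mathcal R(\Lambda_{\rm wg},\infty),
\qquad \Lambda_1=\min\Big\{L,\frac{NH_w}K,\frac{H_s}K\Big\}.
$$
*The bounds have the same order if $H_s\ge\min\{KL,NH_w\}$.*

At $H_w=H_s$, this removes the factor $\log^2(em)$ from [1, Theorem 4.3]. At $H_s=NH_w$, it shows that the full weak growth lower bound holds for convex, smooth, interpolating losses. The hard weak growth oracle of [1] is not of this form.

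**The gap.** The bounds differ when $H_s\ll\min\{KL,NH_w\}$. Theorem 5.2 shows that the lower bound becomes attainable as soon as each sample can be queried twice.

## 5 Sample reuse: exact rates and a separation

We first state the sharp form of [1, Theorem 5.1].

**Theorem 5.1 (Exact rate with reuse).** *Let $H_w=H_s$. For all $m,K,N,S$, every $r\in\{2,3,\dots,\infty\}$, and $d\ge d_0$,*
$$
\mathfrak M_d^{[r]}(S)\asymp R^2\min\Big\{L,\ \frac{\min\{L,H_s/K\}}{N^2}+\frac{H_s}{\min\{S,mKN\}}\Big\}.
$$

On this class, queries beyond the second do not improve the rate. They can do so when $H_w<H_s$.

**Theorem 5.2 (General growth constant).** *For all $m,K,N,S,r$ and $d\ge d_0$,*
$$
\mathfrak M_d^{[r]}(S)\ge c\,\mathcal R(\Lambda_r,S).
$$
*Conversely:*

1. *$\mathfrak M_d^{[2]}(S)\le C\,\mathcal R(\Lambda_2,S)$ for every $m$;*
2. *$\mathfrak M_d^{[\infty]}(S)\le CJ\,\mathcal R(\Lambda_\infty,S)$ if $m\ge N$;*
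3. *$\mathfrak M_d^{[r]}(S)\le CJ^2\,\mathcal R(\Lambda_r,S)$ for every $r\ge2$ if $m\ge N$.*

**Corollary 5.3 (Polynomial separation).** *Let $L=H_w$, $H_s=NH_w$, $m=K=N$ and $d\ge d_0$. On this one class of losses,*
$$
\mathfrak M_d^{\rm sg}\asymp\frac{LR^2}{N^2},
\qquad\text{whereas}\qquad
\frac{cLR^2}{N^{5/2}}\le\mathfrak M_d^{[\infty]}(\infty)\le\frac{CLR^2\log(eN)}{N^{5/2}}.
$$

**The upper bound.** The method alternates between two kinds of rounds. In the first, all workers estimate a gradient at an anchor point. In the second, one worker takes variance-reduced steps.

If more queries per sample are allowed, we replace each loss by its Moreau envelope. By (2.1), an envelope with smoothness $2H_w$ changes the objective by at most a factor two. Its gradient costs about $\sqrt{H_s/H_w}$ queries, which explains the term $\sqrt{H_wH_s}/K$.

**The lower bound.** With reuse, an algorithm can try to pass a link by fitting the noise of one sample. We prevent this by adding the same linear noise term to all later links, so that fitting it lowers them equally. The remaining noise belongs to an inner chain, which can be removed only one query at a time.

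## 6 Discussion and future work

For general convex objectives, the weak growth and reuse models of [1] are now resolved up to constants. In both, additional workers reduce only the statistical term, provided the dimension grows polylogarithmically with $m$.

**Fresh sample gradients.** Corollary 5.3 separates fresh access from reuse on a subclass of the losses in [1]. It does not decide whether their worst-case rates differ on the full class. By Theorem 5.1, any stronger lower bound there must fail once a second query per sample is allowed.

**Remaining factors.** We have not improved the theorems of [1] on quadratic objectives. We also do not know whether the logarithms and the condition $m\ge N$ are needed in parts 2 and 3 of Theorem 5.2.

## A Lower bounds

We take $x_0=0$. For a differentiable function $\phi$ and fixed vectors $x,w$, write
$$
\Delta\phi=\phi(x+w)-\phi(x),\qquad B\phi=\Delta\phi-\langle\nabla\phi(x),w\rangle .
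$$
A convex $\phi$ is $H$-smooth if $B\phi\le\frac H2\|w\|^2$ for all $x,w$.

### A.1 Tools

For $v\in\mathbb R^k$, define a smoothed maximum by maximizing over probability vectors $p$:
$$
M_k(v)=\max_p\Big\{\langle p,v\rangle-\frac12\sum_{l=2}^k(p_l+\dots+p_k)^2\Big\}.
$$

**Lemma A.1 (Smoothed maximum).**

1. *The function $M_k$ is convex, differentiable and coordinatewise nondecreasing. Its gradient is the unique maximizer $p$. Moreover, $M_k(v+a\mathbf 1)=M_k(v)+a$ and $v_k-\frac{k-1}2\le M_k(v)\le\max_jv_j$.*
2. *For differentiable functions $v_1,\dots,v_k$,*
$$
|\Delta M_k(v)|\le\max_j|\Delta v_j|,\qquad
BM_k(v)\le\max_jBv_j+\frac12\sum_{j=2}^k(\Delta v_j-\Delta v_{j-1})^2 .
$$
3. *If $v_j\le v_t$ for all $j>t$, then $M_k(v)=M_t(v_1,\dots,v_t)$, and the gradients agree after padding with zeros.*

*Proof.* Put $s_l=p_l+\dots+p_k$. Then
$$
M_k(v)=v_1+\max_{1\ge s_2\ge\dots\ge s_k\ge0}\ \sum_{l=2}^k\Big(s_l(v_l-v_{l-1})-\frac{s_l^2}2\Big).
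$$
This maximum is the conjugate of a 1-strongly convex function. It therefore has a unique maximizer and is 1-smooth in the differences $v_l-v_{l-1}$. Parts 1 and 2 follow from this, the definition, and the fact that $\nabla M_k$ is a probability vector.

For part 3, move any mass on indices above $t$ to index $t$. The linear term does not decrease, and the penalty strictly decreases. Hence the maximizer has no such mass. ∎

### A.2 The instance

Fix an integer $n\ge1$, and set
$$
q=N+1,\quad A=80q,\quad R_0=A\sqrt q,\quad \varepsilon=\frac1{1+R_0},\quad \sigma^2=64K,\quad \sigma_0^2\in\{0,\sigma^2/n\}.
$$
For a sufficiently large universal constant $C_0$, take
$$
D=\lceil C_0q^5n^2K^2\log(2mKNn)\rceil,\qquad d\ge C_0q^3D\log(2mKND). \tag{A.1}
$$

An instance is indexed by a pair $(V,u)$. The matrix $V=(V_1,\dots,V_q)$ has orthonormal columns and blocks $V_j\in\mathbb R^{d\times D}$, and $u=(u_1,\dots,u_q)$ with $u_j\in\mathbb R^D$. We write $x^{(j)}=V_j^\top x$. We call $u$ *regular* if $3/4\le\|u_j\|\le5/4$ for every $j$.

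A *Gaussian sample* consists of independent vectors
$$
z_{j,0}\sim\mathcal N(0,\sigma_0^2\mathrm I/D),\qquad z_{j,k}\sim\mathcal N(0,\sigma^2\mathrm I/D)\qquad(1\le j\le q,\ 1\le k\le n).
$$
We also put $z_{j,n+1}=0$. The sample is *regular* if, for all $j$ and $k$,
$$
\|z_{j,0}\|\le2\sigma_0,\qquad \|(z_{j,1},\dots,z_{j,n})\|_{\rm op}\le2\sigma,\qquad |\langle z_{j,k},u_j\rangle|\le\|u_j\|/A .
$$
The actual sample $\xi$ equals the Gaussian sample when the latter is regular, and is zero otherwise. Its law is symmetric under $\xi\mapsto-\xi$.

Define
$$
\begin{aligned}
\beta(x)&=1+\varepsilon\sqrt{1+\|x\|^2},\\
a_j(x)&=\langle u_j,x^{(j)}\rangle+\tfrac12\sqrt{1+\|x^{(j)}\|^2},\\
\nu_j(x)&=\tfrac1nM_{n+1}\Big(\big(n\langle z_{j,k},x^{(j)}\rangle+(n+1-k)\beta(x)\big)_{k=1}^{n+1}\Big),\\
v_j(x)&=a_j(x)+\nu_j(x)+\sum_{l\le j}\langle z_{l,0},x^{(l)}\rangle+4(2q-j)\beta(x).
\end{aligned}
$$
The loss is
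$$
f_\xi=\psi(h_\xi),\qquad h_\xi=M_q(v_1,\dots,v_q),
$$
where $\psi(0)=0$ and $\psi'(t)=\min\{1,t_+/q\}$. Lemma A.1 gives
$$
-\tfrac12\le\nu_j(x)\le\beta(x)+\max_{1\le k\le n}|\langle z_{j,k},x^{(j)}\rangle|. \tag{A.2}
$$

**Lemma A.2 (Admissibility).** *Let $u$ be regular.*

1. *The losses are nonnegative and convex, and they vanish at a common point of norm $R_0$.*
2. *The losses are $CnK$-smooth, $F$ is $C$-smooth, and $\|\nabla f_\xi\|^2\le C(K/q+\sigma_0^2)f_\xi$.*
3. *If $|\langle u_q,x^{(q)}\rangle|\le\|x^{(q)}\|/2$, then $F(x)\ge3q$.*

*Proof. Part 1.* The functions $M_k$ and $\psi\ge0$ are convex and nondecreasing, so $f_\xi$ is convex and nonnegative. Let
$$
x^*=-A\sum_jV_ju_j/\|u_j\|.
$$
Then $\|x^*\|=R_0$, $\beta(x^*)\le2$, and every $|\langle z_{j,k},x^{*(j)}\rangle|$ is at most one. Also $a_j(x^*)\le\frac12-\frac A4$. By (A.2),
$$
v_j(x^*)\le\tfrac12-20q+3+q+(16q-8)<0 .
$$
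Hence $h_\xi(x^*)<0$ and $f_\xi(x^*)=0$.

*Part 2.* For a displacement $w$, put
$$
\zeta_j=\langle z_{j,0},w^{(j)}\rangle,\qquad \omega_j^2=\sum_{k=1}^n\langle z_{j,k},w^{(j)}\rangle^2,\qquad Q=\|w\|^2+\sum_j\zeta_j^2+n\sum_j\omega_j^2 .
$$
The function $\sqrt{1+\|\cdot\|^2}$ is 1-Lipschitz and 1-smooth. Together with Lemma A.1(2), this gives
$$
|\Delta a_j|\le2\|w^{(j)}\|,\quad Ba_j\le\|w\|^2,\quad |\Delta\nu_j|\le\omega_j+\varepsilon\|w\|,\quad B\nu_j\le4n\omega_j^2+\|w\|^2 .
$$
Since $q\varepsilon\le1/80$, we obtain $Bv_j\le CQ$. Next,
$$
\Delta v_j-\Delta v_{j-1}=\Delta(a_j+\nu_j)-\Delta(a_{j-1}+\nu_{j-1})+\zeta_j-4\Delta\beta .
$$
The squares of these differences sum to at most $CQ$, because $\sum_j\|w^{(j)}\|^2\le\|w\|^2$. Another application of Lemma A.1(2) yields
$$
Bh_\xi\le CQ,\qquad |\Delta h_\xi|\le3\|w\|+\max_j\omega_j+\sum_j|\zeta_j|\le C\sqrt{qQ}. \tag{A.3}
$$
The function $\psi$ is $1/q$-smooth and $0\le\psi'\le1$. Therefore
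$$
Bf_\xi\le Bh_\xi+\frac{(\Delta h_\xi)^2}{2q}\le CQ .
$$

Regularity of the sample gives $Q\le CnK\|w\|^2$, which proves the smoothness of the losses. Replacing a Gaussian sample by zero cannot increase $Q$, so
$$
\mathbb EQ\le\Big(1+\frac{\sigma_0^2+n^2\sigma^2}D\Big)\|w\|^2\le2\|w\|^2 .
$$
This proves the smoothness of $F$. Finally, (A.3) gives $\|\nabla h_\xi\|\le3+2\sigma+2\sqrt q\,\sigma_0$. The growth bound follows from $(\psi')^2\le2\psi/q$.

*Part 3.* The hypothesis gives $a_q(x)\ge0$. By Lemma A.1(1), (A.2) and $\mathbb Ez_{j,0}=0$,
$$
\mathbb Eh_\xi(x)\ge-\tfrac12+4q-\tfrac{q-1}2=\tfrac{7q}2 .
$$
Jensen's inequality gives $F(x)\ge\psi(7q/2)=3q$. ∎

### A.3 A simulated run

Fix an algorithm. In this subsection we assume that
$$
\text{the algorithm is $n$-limited,}\qquad\text{or}\qquad \sigma_0^2=\sigma^2/n. \tag{A.4}
$$
Independently draw a uniform frame $V$, vectors $u_j\sim\mathcal N(0,\mathrm I/D)$, and a pool of Gaussian samples. The *Gaussian run* uses the exact gradients for these samples, without replacing irregular ones.

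The *simulated run* uses different replies. Suppose that in round $t$ a worker queries a valid label at $x$, and that this is its $k$th query to that label in the round. Put $k'=\min\{k,n+1\}$. Obtain $\tilde v_t$ from $v_t$ by applying $M_{k'}$ to only the first $k'$ arguments in $\nu_t$. The reply is the gradient at $x$ of
$$
\psi\big(M_t(v_1,\dots,v_{t-1},\tilde v_t)\big).
$$

The simulated run has two properties.

- Through round $t$, it does not depend on $V_j$, $u_j$ or $z_{j,\cdot}$ for $j>t$.
- The reply above depends on $u_t$ and $z_{t,\cdot}$ only through the *observations*
$$
y_l=u_t+z_{t,0}+z_{t,l},\qquad 1\le l\le k'. \tag{A.5}
$$

The second property holds because the shift identity in Lemma A.1 lets us move $\langle u_t+z_{t,0},x^{(t)}\rangle$ inside $M_{k'}$.

With $\theta=\varepsilon\|x\|/(2qn)$, call this query *typical* if the following hold for the queried sample:

- **(a)** $|\langle u_t,x^{(t)}\rangle|\le\|x^{(t)}\|/2$;
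- **(b)** $|\langle z_{t,l},x^{(t)}\rangle|\le\theta$ for $k\le l\le n$;
- **(c)** $|\langle z,x^{(j)}\rangle|\le\theta$ for all $j>t$ and $z\in\{u_j,z_{j,0},\dots,z_{j,n}\}$;
- **(d)** $\|x^{(j)}\|\le\varepsilon\|x\|$ for all $j>t$.

**Lemma A.3 (Coupling).** *If all simulated queries are typical, the simulated and Gaussian runs coincide.*

*Proof.* Consider a typical query in round $t$. If $k\le n$, then by (b) the $k$th argument in $\nu_t$ exceeds each later argument by at least $\beta-2n\theta\ge0$. By Lemma A.1(3), $v_t$ and $\tilde v_t$ have the same value and gradient at $x$. If $k>n$, they are the same function.

Condition (a) and (A.2) give $a_t+\nu_t\ge-1/2$. For $j>t$, conditions (c) and (d) give
$$
a_j\le\beta,\qquad \nu_j\le\tfrac32\beta,\qquad \sum_{t<l\le j}|\langle z_{l,0},x^{(l)}\rangle|\le\tfrac12\beta .
$$
The terms $\langle z_{l,0},x^{(l)}\rangle$ with $l\le t$ cancel in $v_t-v_j$. Thus
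$$
v_t-v_j\ge4\beta-\tfrac12-3\beta>0 .
$$
By Lemma A.1(3), the two replies agree. Induction over the queries completes the proof. ∎

**Lemma A.4 (One link per round).** *With probability at least $1/2$, the vector $u$ is regular and the output of the actual run satisfies $F(\widehat x)\ge3q$.*

*Proof.* Put
$$
\pi=2\exp\Big(-\frac{D\varepsilon^2}{8q^2n^2\sigma^2}\Big)\le2\exp\big(-cC_0K\log(2mKNn)\big).
$$

*Step 1: the current block.* Fix a round $t$, a worker, and one of its query slots in this round. Condition on the seed, on $V$, and on all Gaussian vectors with block index below $t$, for all labels. This fixes the messages of earlier rounds.

The families $z_{t,\cdot}$ of distinct labels are i.i.d. and independent of $u_t$. When studying this worker, we may therefore assign these families to labels in the order of its first use of them in the round. This does not change the joint law of $u_t$, its queries, and the families it queries.

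Fix counts $\mathbf k=(k_1,\dots,k_K)$ with $\sum_ik_i\le K$, and with $k_i\le n$ if $\sigma_0=0$. By (A.4), these cover all counts that can occur. Let $Y_{\mathbf k}$ consist of the first $\min\{k_i,n+1\}$ observations (A.5) of the $i$th label, for each $i$.

Let $E_{\mathbf k}$ be the event that the worker's query counts before the chosen slot equal $\mathbf k$. Both $E_{\mathbf k}$ and the query on this event are determined by $Y_{\mathbf k}$. Indeed, one can simulate the worker until it reaches the slot or exceeds one of the counts.

For fixed $\mathbf k$, the pair $(u_t,Y_{\mathbf k})$ is Gaussian. Each coordinate of $\sqrt D\,u_t$ has prior precision one. A label with $1\le k_i\le n$ adds precision
$$
(\sigma_0^2+\sigma^2/k_i)^{-1}\le k_i/\sigma^2 .
$$
A label with $k_i>n$ reveals $u_t+z_{t,0}$ and adds precision $\sigma_0^{-2}=n/\sigma^2\le k_i/\sigma^2$. The total added precision $\lambda$ is thus at most $1/64$. Consequently,
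$$
\widehat u=\mathbb E[u_t\mid Y_{\mathbf k}]\sim\mathcal N\Big(0,\frac{\lambda}{1+\lambda}\frac{\mathrm I}D\Big),\qquad \mathbb P(\|\widehat u\|>1/4)\le e^{-D/2}.
$$

The residual $u_t-\widehat u$ is Gaussian, is independent of $Y_{\mathbf k}$, and has covariance at most $\mathrm I/D$. Hence the probability that $E_{\mathbf k}$ holds and (a) fails is at most $e^{-D/2}+2e^{-D/32}\le2\pi$.

The vectors $z_{t,l}$ of the $i$th label with $k_i<l\le n$ are also independent of $Y_{\mathbf k}$. By the Gaussian tail bound, each inequality in (b) fails on $E_{\mathbf k}$ with probability at most $\pi$. Summing over at most $(K+1)^K$ count vectors bounds the failure probability of (a) or (b) at this slot by $(n+2)(K+1)^K\pi$.

*Step 2: later blocks.* Given $V$, a simulated query in round $t$ and its label are independent of the Gaussian vectors in blocks $j>t$. Each inequality in (c) therefore fails with probability at most $\pi$. Since $q=N+1$, the simulated output and $V$ are independent of $u_q$. The output thus satisfies the hypothesis of Lemma A.2(3), except with probability $2e^{-D/8}\le\pi$.

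For (d), condition on the seed, all Gaussian vectors, and $V_1,\dots,V_t$. Each remaining column of $V$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the spherical cap bound [1, Lemma A.1], its inner product with $x$ exceeds $\varepsilon\|x\|/\sqrt D$ in absolute value with probability at most
$$
2\exp\Big(-\frac{(d/2-1)\varepsilon^2}{2D}\Big).
$$
There are at most $mKNqD$ query–column pairs. By (A.1), condition (d) holds for all queries except with probability $1/4$.

*Step 3: regularity.* The standard Gaussian bounds for vector norms, operator norms and inner products show that each defining condition of regularity fails with probability at most
$$
\max\{2e^{-D/128},\ 2e^{-D/(2A^2\sigma^2)}\}\le\pi .
$$
Order the queries of the Gaussian run by round, then worker, then step. Given $(V,u)$, the sample of a label used for the first time is independent of the past in this order. Hence $u$ and all queried samples are regular, except with probability $CmKNqn\pi$. In that case the Gaussian and actual runs coincide.

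*Step 4: conclusion.* Apart from (d), the failure probabilities sum to at most $CmKNqn(K+1)^K\pi$. This is below $1/4$ for large $C_0$. Lemmas A.3 and A.2(3) now give the claim. ∎

### A.4 The lower bound

**Theorem A.5.** *For every $r,S$ and $d\ge d_0$, we have $\mathfrak M_d^{[r]}(S)\ge c\,\mathcal R(\Lambda_r,S)$.*

*Proof.* Averaging in Lemma A.4 gives a fixed pair $(V,u)$, with $u$ regular, on which the expected risk is at least $3q/2$. Rescale the losses to
$$
x\mapsto\ell\,(R/R_0)^2f_\xi(R_0x/R).
$$
An algorithm for the rescaled losses is equivalent to one for the original losses. The minimizer now has norm $R$, and the risk is at least $c\ell R^2/N^2$. By Lemma A.2, Assumption 2 holds provided that
$$
C\ell\le L,\qquad C\ell nK\le H_s,\qquad C\ell(K/q+\sigma_0^2)\le H_w. \tag{A.6}
$$

If $r\le\sqrt{H_s/H_w}$, choose $n=r$ and $\sigma_0=0$. Otherwise choose $n=\lceil\sqrt{H_s/H_w}\rceil$ and $\sigma_0^2=64K/n$. In both cases (A.4) holds, $d\ge d_0$ implies (A.1), and (A.6) allows $\ell=c\Lambda_r$. The minimax risk is therefore at least $c\Lambda_rR^2/N^2$.

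For the statistical term, [1, Lemma A.4] gives the lower bound
$$
\frac{R^2}8\min\Big\{L,\frac{H_w}{\min\{S,mKN\}}\Big\}
$$
for arbitrary pool algorithms on $H_w$-smooth convex interpolating losses with an $L$-smooth mean. Such losses satisfy Assumption 2. Averaging the two lower bounds proves the theorem. ∎

## B Upper bounds with fresh samples

We use two guarantees from [1], both valid under Assumption 1.

- *Serial SGD* [1, Lemma B.3]. Averaged SGD with $s$ samples and step size $1/(2H_w)$ has risk at most $2H_wR^2/s$.
- *Accelerated minibatch SGD* [1, Theorem B.8]. With $N$ updates and batch size $b$, the risk is at most $288R^2\max\{L/N^2,H_w/(bN)\}$.

The first proof telescopes squared distances to $x^*$. It therefore remains valid when each step is projected onto $\mathcal C=\{x:\|x-x_0\|\le R\}$.

**Lemma B.1 (Baselines).** *There is a 1-limited algorithm with risk at most $C\,\mathcal R(\Lambda_{\rm wg},S)$.*

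*Proof.* Put $n_S=\min\{S,mKN\}$. Returning $x_0$ gives risk at most $LR^2/2$. Serial SGD gives
$$
\frac{2H_wR^2}{\min\{S,KN\}}\le2H_wR^2\Big(\frac1{KN}+\frac1{n_S}\Big). \tag{B.1}
$$
If $S<N$, the left side equals $2H_wR^2/n_S$, which suffices. If $S\ge N$, the minibatch method with $b=\min\{mK,\lfloor S/N\rfloor\}$ has $bN\ge n_S/2$. Its risk is at most
$$
576R^2\big(L/N^2+H_w/n_S\big). \tag{B.2}
$$
Choose the smallest guarantee before the run. ∎

## C Upper bounds with sample reuse

### C.1 Acceleration with a sampled anchor

Let $\phi_\xi\ge0$ be convex and $H$-smooth, with a common zero $x^*\in\mathcal C$. Put $\Phi=\mathbb E\phi_\xi$, and suppose that $\mathbb E\|\nabla\phi_\xi\|^2\le2G\Phi$. Suppose also that we can evaluate a measurable map $\tilde\nabla\phi_\xi$ that is within $\delta$ of $\nabla\phi_\xi$ on $\mathcal C$.

**Algorithm 1.** The input consists of integers $I,b,T\ge1$ and a point $x_1\in\mathcal C$ independent of the samples used below. Set
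$$
\tau=\max\{3H/I,\ 16GT/b\},\qquad \eta=\frac1{\tau I},\qquad v_1=x_0 .
$$
For $t=1,\dots,T$, put $\alpha=4/(t+7)$ and perform these steps.

1. Average $\tilde\nabla\phi_\xi(x_t)$ over $b$ new samples to obtain $\bar g$.
2. Set $\mathcal C_t=(1-\alpha)x_t+\alpha\mathcal C$ and $w_0=(1-\alpha)x_t+\alpha v_t$. For $k=0,\dots,I-1$, take a new sample $\xi_k$ and compute
$$
g_k=\tilde\nabla\phi_{\xi_k}(w_k)-\tilde\nabla\phi_{\xi_k}(x_t)+\bar g,\qquad w_{k+1}=\Pi_{\mathcal C_t}(w_k-\eta g_k).
$$
3. Set $x_{t+1}=\frac1I\sum_{k=1}^Iw_k$ and $v_{t+1}=\big(w_I-(1-\alpha)x_t\big)/\alpha$.

Return $x_{T+1}$.

**Proposition C.1.** *If $\mathbb E\Phi(x_1)\le\tau R^2$ and $\delta\le\tau R/(T+7)^2$, then*
$$
\mathbb E\Phi(x_{T+1})\le\frac{84\tau R^2}{(T+7)^2}.
$$

*Proof.* All iterates lie in $\mathcal C$. Fix $t$ and condition on the history before iteration $t$. Put $x=x_t$ and $u=(1-\alpha)x+\alpha x^*\in\mathcal C_t$. Decompose
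$$
g_k=\nabla\Phi(w_k)+\omega_k+\zeta+\rho_k .
$$
Here $\zeta$ is the average of the exact gradients in step 1 minus $\nabla\Phi(x)$, the evaluation error satisfies $\|\rho_k\|\le3\delta$, and
$$
\omega_k=\nabla\phi_{\xi_k}(w_k)-\nabla\phi_{\xi_k}(x)-\nabla\Phi(w_k)+\nabla\Phi(x).
$$
We have $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le2G\Phi(x)/b$.

Let $B_k=\Phi(x)-\Phi(w_k)-\langle\nabla\Phi(w_k),x-w_k\rangle\ge0$. For a convex $H$-smooth function, the squared difference of two gradients is at most $2H$ times the Bregman divergence. Thus, given the past, $\omega_k$ has mean zero and second moment at most $2HB_k$.

*The anchor error.* Let $w_k^\circ$ be the inner sequence obtained from the same $w_0$ and the same $\xi_k$, but with exact gradients and with $\bar g$ replaced by $\nabla\Phi(x)$. This sequence is independent of $\zeta$.

Since $\eta\le1/(3H)$, each map $w\mapsto w-\eta\nabla\phi_\xi(w)$ is nonexpansive. So is the projection. It follows that
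$$
\|w_k-w_k^\circ\|\le\eta k(\|\zeta\|+3\delta).
$$
Using $\eta I=1/\tau$, we obtain
$$
\mathbb E\langle\zeta,u-w_{k+1}\rangle=\mathbb E\langle\zeta,w_{k+1}^\circ-w_{k+1}\rangle
\le\frac{2\mathbb E\|\zeta\|^2+3\delta^2}\tau\le\frac\alpha2\Phi(x)+\frac{3\delta^2}\tau. \tag{C.1}
$$
The last step uses $4G/(\tau b)\le1/(4T)\le\alpha/2$.

*One inner step.* Write $s_k=w_{k+1}-w_k$. Smoothness, convexity and $\Phi(x^*)=0$ give
$$
\Phi(w_{k+1})\le(1-\alpha)\big(\Phi(x)-B_k\big)+\langle\nabla\Phi(w_k),w_{k+1}-u\rangle+\frac H2\|s_k\|^2 .
$$
Substitute $\nabla\Phi(w_k)=g_k-\omega_k-\zeta-\rho_k$. The projection inequality, Young's inequality, and $\operatorname{diam}\mathcal C_t=2\alpha R$ give, respectively,
$$
\begin{aligned}
\langle g_k,w_{k+1}-u\rangle&\le\frac{\|w_k-u\|^2-\|w_{k+1}-u\|^2-\|s_k\|^2}{2\eta},\\
\langle\omega_k,u-w_{k+1}\rangle&\le\langle\omega_k,u-w_k\rangle+\frac{\|\omega_k\|^2}{4H}+H\|s_k\|^2,\\
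\langle\rho_k,u-w_{k+1}\rangle&\le6\alpha R\delta .
\end{aligned}
$$
The total coefficient of $\|s_k\|^2$ is $\frac{3H}2-\frac1{2\eta}\le0$. After taking expectations, the coefficient of $B_k$ is at most $\frac12-(1-\alpha)\le0$.

*Summation.* Apply (C.1), average over $k$, and use convexity of $\Phi$. Since $w_0-u=\alpha(v_t-x^*)$ and $w_I-u=\alpha(v_{t+1}-x^*)$,
$$
\mathbb E\Phi(x_{t+1})\le\Big(1-\frac\alpha2\Big)\Phi(x_t)+\frac{\tau\alpha^2}2\big(\|v_t-x^*\|^2-\mathbb E\|v_{t+1}-x^*\|^2\big)+6\alpha R\delta+\frac{3\delta^2}\tau .
$$
Now take full expectations and define
$$
P_t=(t+6)^2\,\mathbb E\Phi(x_t)+8\tau\,\mathbb E\|v_t-x^*\|^2 .
$$
Multiplying by $(t+7)^2$ and using $(t+7)(t+5)\le(t+6)^2$ gives
$$
P_{t+1}\le P_t+24(t+7)R\delta+3(t+7)^2\delta^2/\tau .
$$
We have $P_1\le57\tau R^2$, and the error terms sum to at most $27\tau R^2$. ∎

**Proposition C.2 (Implementation).** *Suppose that $F/2\le\Phi\le F$ and $H_w\le G\le H$. Suppose that an evaluation with error $\delta\le HR/(K(N+7)^2)$ costs $\kappa$ queries to the corresponding sample. Then a $2\kappa$-limited algorithm achieves*
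$$
\mathbb EF(\widehat x)\le CR^2\Big(\frac{\kappa H}{KN^2}+\frac H{SN}+\frac{\kappa G}{mKN}+\frac GS\Big). \tag{C.2}
$$

*Proof.* If $N\le2$ or $S<N$, the left side of (B.1) already gives (C.2). If $S\ge N$ and $K<2\kappa$, then (B.2) suffices, because $L\le H<2\kappa H/K$.

In the remaining case, choose
$$
T=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad I=\min\Big\{\Big\lfloor\frac K{2\kappa}\Big\rfloor,\Big\lfloor\frac SN\Big\rfloor\Big\},\qquad b=\min\Big\{m\Big\lfloor\frac K\kappa\Big\rfloor,\Big\lfloor\frac SN\Big\rfloor\Big\}.
$$
In the first round, one worker runs $I$ steps of projected SGD on the original losses. Its output $x_1\in\mathcal C$ satisfies
$$
\mathbb E\Phi(x_1)\le\mathbb EF(x_1)\le2H_wR^2/I\le\tau R^2 .
$$

Then run Algorithm 1. Step 1 takes one round and is shared among the workers. Steps 2 and 3 take one round on a single worker. Every round uses at most $S/N$ new labels and at most $K$ queries per worker. Each label is queried at most $2\kappa$ times.

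Since $\tau\ge H/K$, Proposition C.1 applies. Substituting $\tau$, $I$ and $b$, and using $T+7\ge N/2$ and $F\le2\Phi$, proves (C.2). ∎

### C.2 Envelopes of individual losses

**Lemma C.3.** *Suppose that $H_s\le N^2H_w$ and $2H_w\le\mu\le2H_s$. The functions*
$$
\phi_\xi(x)=\min_y\Big\{f_\xi(y)+\frac\mu2\|y-x\|^2\Big\}
$$
*satisfy the hypotheses of Proposition C.2 with $H=\mu$, $G=2H_w$ and $\kappa\le C_1J\sqrt{H_s/\mu}$, where $C_1$ is universal.*

*Proof.* The Moreau envelope is convex and $\mu$-smooth, and $0\le\phi_\xi\le f_\xi$. If $p$ is the minimizer above, then $\nabla\phi_\xi(x)=\mu(x-p)=\nabla f_\xi(p)$.

Bounding $f_\xi$ below by its tangent at $x$ gives
$$
\phi_\xi(x)\ge f_\xi(x)-\frac{\|\nabla f_\xi(x)\|^2}{2\mu}.
$$
By (2.1), $\Phi\ge(1-H_w/\mu)F\ge F/2$. Monotonicity of $\nabla f_\xi$ between $x$ and $p$ gives $\|\nabla\phi_\xi(x)\|\le\|\nabla f_\xi(x)\|$. Hence $\mathbb E\|\nabla\phi_\xi\|^2\le2H_wF\le4H_w\Phi$.

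The proximal problem has condition number at most $\chi=1+H_s/\mu$. Started at $x$, Nesterov's method uses $\kappa$ gradients to produce a point $y$ with
$$
\|y-p\|^2\le(\chi+1)e^{-\kappa/\sqrt\chi}\,\|x-p\|^2 ;
$$
this follows from [21, Theorem 3.18] and strong convexity. For $x\in\mathcal C$ we have $\|x-p\|=\|\nabla\phi_\xi(x)\|/\mu\le2R$. Thus $\mu(x-y)$ has the required accuracy when
$$
\kappa=\big\lceil\sqrt\chi\,\log\big(4(\chi+1)K^2(N+7)^4\big)\big\rceil .
$$
Since $\chi\le3H_s/\mu$ and $\chi\le1+N^2$, this is at most $C_1J\sqrt{H_s/\mu}$. ∎

## D Proofs of the main results

*Proof of Theorem 4.1.* The lower bound is Theorem A.5 with $r=1$ and $S=\infty$. The upper bound is Lemma B.1, whose algorithms need only fresh samples. ∎

*Proof of Theorem 3.1.* The algorithms of Lemma B.1 use only Assumption 1. For the lower bound, apply Theorem 4.1 with $H_s=NH_w$. Then $\Lambda_1=\Lambda_{\rm wg}$, and the fresh gradient oracle satisfies Assumption 1. Finally, $\mathcal R(\Lambda_{\rm wg},\infty)$ lies between the stated rate and twice that rate. ∎

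*Proof of Theorem 5.2.* The lower bound is Theorem A.5. In each upper bound we return $x_0$ if its guarantee is better, which accounts for the minimum with $L$.

If $\Lambda_r=\Lambda_{\rm wg}$, Lemma B.1 suffices. Otherwise,
$$
K\Lambda_r=\max\{H_s/r,\sqrt{H_wH_s}\}<NH_w, \tag{D.1}
$$
and in particular $H_s<N^2H_w$.

*Part 1.* Apply Proposition C.2 with $\phi_\xi=f_\xi$, $H=H_s$, $G=H_w$ and $\kappa=1$. By (D.1), $H_s\le2K\Lambda_2\le2NH_w$. The first term of (C.2) is therefore at most $2\Lambda_2/N^2$, and the second is at most $2H_w/S$.

*Part 2.* Apply Lemma C.3 with $\mu=2H_w$. Then
$$
\kappa G=\kappa H\le CJ\sqrt{H_wH_s}=CJK\Lambda_\infty .
$$
Since $m\ge N$, the third term of (C.2) is at most the first. The other two terms sum to at most $4H_w/S$.

*Part 3.* If $r<2C_1J$, use part 1 and $\Lambda_2\le r\Lambda_r$. Otherwise apply Lemma C.3 with
$$
\mu=\max\{2H_w,\ (2C_1J/r)^2H_s\}\le2H_s .
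$$
Then $2\kappa\le r$, so the algorithm is $r$-limited. By (D.1),
$$
\kappa G\le\kappa\mu\le C_1J\sqrt{H_s\mu}\le CJ^2K\Lambda_r,\qquad \mu\le CJ^2NH_w .
$$
Substituting these bounds into (C.2) and using $m\ge N$ proves the claim. ∎

*Proof of Theorem 5.1.* If $H_w=H_s$, then $\Lambda_r=\min\{L,H_s/K\}$ for every $r$. Combine Theorem A.5 with part 1 of Theorem 5.2, noting that a 2-limited algorithm is $r$-limited for every $r\ge2$. ∎

*Proof of Corollary 5.3.* For these parameters, $\Lambda_1=\Lambda_{\rm wg}=L$, $\Lambda_\infty=L/\sqrt N$ and $H_w/(mKN)=L/N^3$. Apply Theorems 4.1 and 5.2. ∎
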